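# A Tight Lower Bound for Prescribed Continuation Algorithms with Full Newton Steps for Variational Inequalities with Box Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider VIP$(X,F)$, where $F$ is affine and strongly monotone and the box $X\subseteq\mathbb R^n$ constrains $N$ coordinates. An explicit continuation algorithm solves the systems $x=P_k(x-F(x))$, $k=1,\dots,K$, each by full Newton steps from the preceding solution. Here $P_0$ is affine, and all the maps $P_k$ are prescribed independently of $F$. Beyond this, we assume only that they are $C^1$ and give nonsingular Jacobians for every strongly monotone affine $F$. For large $N$ and small $\varepsilon$, we prove that accuracy $\varepsilon$ on normalized problems of condition number at most 49 requires $K=\Omega(\sqrt N\log(1/\varepsilon))$. With fewer systems, Newton's method enters a cycle on some problem, whose matrix may be nonsymmetric. A scheme built from the Chen–Harker–Kanzow function attains this order. For that function on the nonnegative orthant, we also show that the explicit and implicit algorithms of Jian, Mo and Li, with full Newton steps, can safely reduce the parameter by the factor $1-\Theta(1/\sqrt n)$ and no faster. In particular, in high dimension the implicit algorithm can fail on a well-conditioned quadratic program, even when started on the central path.

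**Mathematics Subject Classifications.** 90C33, 65K15, 90C60.

**Key words:** Box constraints, continuation algorithms, lower bounds, Newton's method, smoothing functions, variational inequalities.

## 1. Introduction

Let $X=[l,u]\subseteq\mathbb R^n$ be a box, possibly unbounded, and let $F:\mathbb R^n\to\mathbb R^n$ be strongly monotone. We study the problem
$$\mathrm{VIP}(X,F)\qquad x^*\in X,\qquad F(x^*)^T(x-x^*)\ge0\quad\forall x\in X. \tag{1.1}$$
It includes complementarity problems and bound constrained minimization, and it is equivalent to $x=\Pi(x-F(x))$, where $\Pi$ is the projection onto $X$. Continuation methods replace $\Pi$ by smooth approximations of increasing accuracy; see [4, 5, 7, 13].

Jian, Mo and Li [12] gave two such methods, based on the Chen–Harker–Kanzow (CHK) function
$$\phi(a,b,\mu)=a+b-\sqrt{(a-b)^2+4\mu}. \tag{1.2}$$
Their explicit continuation algorithm (ECA) fixes an arbitrary positive sequence $\mu_k\to0$ and solves one smooth system for each $\mu_k$, starting from the previous solution. Their implicit continuation algorithm (ICA) appends the equation $e^\mu-1=0$ and takes full Newton steps on the enlarged system. In both methods the Jacobians are nonsingular whenever $\mu>0$, and the parameter sequence does not depend on $F$.

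The convergence theorem for the ECA [12, Theorem 9] presumes that each system is solved, while the theorems on Newton's method [12, Theorems 6 and 12] are local. This leaves open how many systems are needed for Newton's method to pass from each solution to the next. Since [12] allows other functions in place of (1.2), one may also ask whether a better smoothing can reduce this number.

The benchmark is the $O(\sqrt N\log(1/\varepsilon))$ bound of short-step interior point methods [15]. Dai et al. [9] recently obtained such a bound for a smoothing Newton method in symmetric cone programming. The negative results that we know are of three kinds.

- A self-concordant barrier for a box with $N$ constrained coordinates has parameter at least $N$ [15], and Nesterov and Todd [16] bound from below the number of steps that are short in a barrier metric. The trade-off between the accuracy and the curvature of a smoothing is studied in [17].
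- Hard linear programs are known for methods that stay near the central path of the logarithmic barrier [10, 18] or of any self-concordant barrier [1]. These results allow adaptive step lengths, which ours do not.
- The unsmoothed Newton method can cycle from suitable starting points [2, 8, 11].

None of these results excludes a smoothing for which Newton's method converges after long steps, outside the region covered by the usual estimates. Such a smoothing might couple the coordinates, have unbounded curvature, or come from no barrier at all.

We exclude this possibility for prescribed sequences of smoothings of $\Pi$ with full Newton steps. The only structural hypothesis on the smoothings is the nonsingularity property proved for the CHK system in [12, Theorem 5]. For large $N$ and small $\varepsilon$, Theorem 1 shows that a scheme which starts from a linear system and has accuracy $\varepsilon$ needs $\Omega(\sqrt N\log(1/\varepsilon))$ systems. This holds however many Newton steps are spent on each system, and already for well-conditioned affine problems. Theorem 2 gives the matching upper bound by a standard short-step argument. Theorem 3 treats the two algorithms of [12] on the orthant, where the counterexamples can be taken to be quadratic programs.

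Section 2 defines the schemes. Section 3 constructs Newton cycles for a general smoothing, and Section 4 determines the number of systems needed. Section 5 treats the implicit algorithm, and Section 6 discusses the scope of the results.

Throughout, $\|\cdot\|$ is the Euclidean or spectral norm, $|z|$ is the componentwise absolute value, $e_i$ is a coordinate vector, and $\mathbf 1$ is the vector of ones. We write $R'$ for the Jacobian of $R$. For an index set $I$, the corresponding subvector and principal submatrix are $z_I$ and $R'_{II}$. All constants in $O(\cdot)$ are absolute.

## 2. Explicit Continuation Schemes

By permuting, reflecting and translating the coordinates and applying one dilation, every box with $l_i<u_i$ can be put in the following form.

**ASSUMPTION A.** For $i\le N$ we have $l_i=0$ and $1\le u_i\le+\infty$. The remaining coordinates are unconstrained.

Our problem class $\mathcal F$ consists of the maps $F(x)=Mx+q$ with $\|q\|\le1$ and
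$$x^TMx\ge\tfrac17\|x\|^2\quad\forall x,\qquad \|M\|\le7. \tag{2.1}$$
Thus the condition number, meaning the ratio of the Lipschitz constant to the modulus of monotonicity, is at most 49.

**DEFINITION 1.** A $C^1$ map $P:\mathbb R^n\to\mathbb R^n$ is *regular* if, for every strongly monotone affine $F$, the Jacobian of
$$\Phi_P(x)=x-P(x-F(x))$$
is nonsingular at every point.

We use Minty's change of variables [14]:
$$z=x-F(x),\qquad w=x+F(x),\qquad R=2P-\mathrm{Id}.$$
Then $2\Phi_P(x)=w-R(z)$. If $F(x)=Mx+q$ is strongly monotone, then $x\mapsto w$ is an affine bijection, and
$$z=Sw+c,\qquad S=(\mathrm{Id}-M)(\mathrm{Id}+M)^{-1},\qquad c=-q-Sq. \tag{2.2}$$
We have $\|S\|<1$, because
$$\|x+Mx\|^2-\|x-Mx\|^2=4x^TMx. \tag{2.3}$$
Conversely, each pair $(S,c)$ with $\|S\|<1$ comes from exactly one strongly monotone affine $F$, whose matrix is $M=(\mathrm{Id}-S)(\mathrm{Id}+S)^{-1}$. Note that $\operatorname{rank}(M-\mathrm{Id})=\operatorname{rank}S$.

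**PROPOSITION 1.**

(i) *A $C^1$ map $P$ is regular if and only if $R$ is nonexpansive. In that case $\Phi_P$ has exactly one zero for every strongly monotone affine $F$.*

(ii) *If $\|S\|\le3/4$, then (2.1) holds. If in addition some pair with $z=Sw+c$ satisfies $\|z\|+\|w\|\le1/4$, then $F\in\mathcal F$.*

*Proof.* (i) In the variable $w$, the Jacobian of $2\Phi_P$ is $\mathrm{Id}-R'(z)S$. If $R$ is nonexpansive, this matrix is nonsingular and $w\mapsto R(Sw+c)$ is a contraction. Otherwise there are $z,v$ such that $y=R'(z)v$ satisfies $\|y\|>\|v\|$. For $S=vy^T/\|y\|^2$ and $c=z$, the Jacobian at $w=0$ annihilates $y$.

(ii) Write $x=v+Sv$, so that $Mx=v-Sv$. Then
$$x^TMx\ge\tfrac7{16}\|v\|^2,\qquad \tfrac14\|v\|\le\|x\|\le\tfrac74\|v\|,\qquad\|Mx\|\le\tfrac74\|v\|,$$
which gives (2.1). At the point $x=(z+w)/2$ we have $\|x\|,\|F(x)\|\le1/8$. Hence $\|q\|\le1$. □

The class of regular maps therefore contains the Chen–Mangasarian smoothings [5] and the barrier-based smoothings [7]. It also contains the resolvent of any maximal monotone operator, provided that this resolvent is $C^1$. When no coordinate has two finite bounds, the system of [12] is, up to constant row factors, $\Phi_P=0$ with $R_i(z)=\sqrt{z_i^2+4\mu}$ for $i\le N$ and $R_i(z)=z_i$ for $i>N$.

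Newton's method is invariant under affine changes of variables. Hence a full Newton step for $\Phi_P$ takes $(z,w)$ to the unique solution of
$$w^+=R(z)+R'(z)(z^+-z),\qquad z^+=Sw^++c. \tag{2.4}$$
In particular, the new point depends on the old one only through $z$.

**Explicit continuation scheme**

*Step 0.* Independently of $F$, choose regular maps $P_0,\dots,P_K$ with $P_0$ affine. Let $x^0$ be the zero of $\Phi_{P_0}$.

*Step 1.* For $k=1,\dots,K$, run Newton's method with full steps on $\Phi_{P_k}$, starting at $x^{k-1}$, in order to find the zero $x^k$ of $\Phi_{P_k}$.

*Step 2.* Return $x^K$.

A prescribed starting point corresponds to a constant map $P_0$. We call the scheme *$\varepsilon$-accurate* if the zero $x^K$ satisfies $\|x^K-x^*\|\le\varepsilon$ for every $F\in\mathcal F$. No accuracy is required of the intermediate maps.

**DEFINITION 2.** A pair $(\tilde P,P)$ of regular maps *cycles* if there is $F\in\mathcal F$ with $\operatorname{rank}(M-\mathrm{Id})\le3$ such that the Newton iterates for $\Phi_P$, started at the zero of $\Phi_{\tilde P}$, run through three distinct points periodically after the first step.

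## 3. Existence of Newton Cycles

In this section we show that a pair cycles if $P$ is accurate at some scale and $\tilde P$ differs too much from $P$. We put $\tilde R=2\tilde P-\mathrm{Id}$ and
$$f(z)=R(z)-|z|,\qquad d(z)=\tilde R(z)-R(z).$$

Our model is the cyclic shift example of Griewank et al. [11] for the unsmoothed method; the case used here also appears in [6, Appendix A]. In $\mathbb R^3$, with indices modulo 3, let $\Sigma e_j=e_{j+1}$ and $D_j=\mathrm{Id}-2e_je_j^T$. Put
$$\zeta^1=(-3,33,57)^T,\qquad\zeta^2=(57,-3,33)^T,\qquad\zeta^3=(33,57,-3)^T.$$
Then $D_j$ is the sign matrix of $\zeta^j$, and substitution gives
$$\zeta^{j+1}=\tfrac23\Sigma\,\omega^{j+1}+35\cdot\mathbf 1,\qquad\text{where }\omega^{j+1}=D_j\zeta^{j+1}. \tag{3.1}$$
The vectors $\omega^2-\omega^1=(-54,-36,90)^T$ and $\omega^3-\omega^1=(36,-90,54)^T$ are linearly independent.

**LEMMA 1.** *There is an absolute constant $\delta\in(0,1)$ with the following property. Let $\tilde P,P$ be regular, let $r>0$, and let $I$ be a set of three indices. Suppose that $z^1,z^2,z^3$ agree outside $I$ and that, for $j=1,2,3$,*
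$$\|z^j_I-r\zeta^j\|\le\delta r,\qquad\|f_I(z^j)\|\le\delta r,\qquad\|R'_{II}(z^j)-D_j\|\le\delta. \tag{3.2}$$
*Suppose also that*
$$r+\|d_I(z^1)\|\le\delta\|d(z^1)\|,\qquad\|z^1\|+\|R(z^1)\|+200r\le\tfrac14. \tag{3.3}$$
*Then $(\tilde P,P)$ cycles.*

*Proof.* Define $w^{j+1}=R(z^j)+R'(z^j)(z^{j+1}-z^j)$. Since $\|\zeta^{j+1}-\zeta^j\|<74$, the points $z^j$ are within $76r$ of one another. Nonexpansiveness and (3.2) give
$$\|w^j-R(z^1)\|\le152r,\qquad w^j_I=r\omega^j+O(\delta r). \tag{3.4}$$

Let $g=\tilde R(z^1)-w^1$, and let $J$ be the complement of $I$. By (3.3) and (3.4),
$$\|g_I\|\le153\delta\|d(z^1)\|,\qquad\|g_J\|\ge(1-153\delta)\|d(z^1)\|.$$
For small $\delta$ we may therefore define a linear map $G:\mathbb R^n\to\mathbb R^3$ by
$$Gv=v_I-\frac{g_J^Tv_J}{\|g_J\|^2}\,g_I.$$
It satisfies $Gg=0$ and $\|Gv-v_I\|=O(\delta)\|v\|$.

Let $W$ and $Y$ be the $3\times2$ matrices with columns $G(w^j-w^1)/r$ and $(z^j_I-z^1_I)/r$, $j=2,3$. The columns of $W$ are within $O(\delta)$ of the independent vectors $\omega^j-\omega^1$. By (3.1), $Y-\frac23\Sigma W=O(\delta)$. So for small $\delta$ the matrix
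$$B=\tfrac23\Sigma+(Y-\tfrac23\Sigma W)(W^TW)^{-1}W^T$$
satisfies $BW=Y$ and $\|B\|\le\frac23+O(\delta)$.

Define $S$ by $(Sv)_I=BGv$ and $(Sv)_J=0$, and put $c=z^1-Sw^1$. Fix $\delta$ so small that $\|S\|\le3/4$. Then $S$ has rank at most three, and
$$z^j=Sw^j+c\quad(j=1,2,3),\qquad z^1=S\tilde R(z^1)+c.$$
By (3.3), (3.4) and Proposition 1(ii), the corresponding $F$ lies in $\mathcal F$. The last equation shows that the zero of $\Phi_{\tilde P}$ has $z=z^1$. By (2.4), the subsequent Newton iterates are $(z^2,w^2),(z^3,w^3),(z^1,w^1),(z^2,w^2),\dots$. □

Accuracy of $R$ does not control $R'$ at any given point. We find points satisfying (3.2) by averaging, using the fact that $\pm1$ are the extreme values of $\partial_iR_i$. We also use the Gaussian Poincaré inequality [3, Section 3.7]: if $\xi$ is a standard Gaussian vector and $\varphi$ is real valued and $L$-Lipschitz, then $\operatorname{Var}\varphi(\xi)\le L^2$.

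**LEMMA 2.** *There are absolute constants $\eta\in(0,1)$, $C_0$ and $m_0$ with the following property. Let $V$ be a set of $m\ge m_0$ indices. Let $a_V=0$, $\|a\|\le1/20$ and $0<\sigma\le1/100$. Put*
$$Z=a+\frac{\sigma}{\sqrt m}\,\xi,\qquad [\varphi]=\big(\mathbb E\|\varphi(Z)\|^2\big)^{1/2},$$
*where $\xi$ is standard Gaussian on the coordinates in $V$ and zero elsewhere. If a pair $(\tilde P,P)$ of regular maps does not cycle and $[f]\le\eta\sigma$, then*
$$[d]\le C_0\,\sigma/\sqrt m.$$

*Proof.* Put $r=\sigma/\sqrt m$ and $\Delta=[d]$. We suppose that $\Delta>C_0r$ and verify the hypotheses of Lemma 1. We require $C_0\ge8/\delta$ and $m_0\ge\max\{1/\eta,200^2\}$; the constants $\eta$ and $C_0$ are fixed below.

For $i\in V$, let $\gamma_i(z)=1-\operatorname{sgn}(z_i)\,\partial_iR_i(z)$. Since $\|R'\|\le1$, we have $\gamma_i\ge0$ and
$$\|R'(z)e_i-\operatorname{sgn}(z_i)e_i\|^2\le2\gamma_i(z)\qquad(z_i\ne0). \tag{3.5}$$
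The function $f_i$ is Lipschitz, and $\xi_i\,\partial_if_i(Z)=-|\xi_i|\gamma_i(Z)$ almost surely. Gaussian integration by parts gives
$$\mathbb E\big(|\xi_i|\gamma_i(Z)\big)=r^{-1}\,\mathbb E\big((1-\xi_i^2)f_i(Z)\big).$$
By the Cauchy–Schwarz inequality, the sum of these quantities over $i\in V$ is at most $r^{-1}\sqrt{2m}\,[f]\le\sqrt2\,\eta m$. Therefore the nonnegative functions
$$\chi_i(z)=\frac{|z_i|}{r}\gamma_i(z)+\frac{f_i(z)^2}{r^2}+\frac{d_i(z)^2}{\Delta^2}$$
satisfy
$$\sum_{i\in V}\mathbb E\chi_i(Z)\le\sqrt2\,\eta m+\eta^2m+1\le4\eta m.$$
Choose a three-element set $I\subseteq V$ such that $\chi=\sum_{i\in I}\chi_i$ has $\mathbb E\chi(Z)\le12\eta$.

Next, $\|d(Z)\|$ is a $2r$-Lipschitz function of $\xi$. Its variance is at most $4r^2$, so its mean is at least $\Delta-2r\ge3\Delta/4$. The inequalities of Markov and Chebyshev now give
$$\begin{aligned}
\mathbb P\{\chi(Z)>\delta^2/16\}&\le192\eta/\delta^2,&\qquad \mathbb P\{\|d(Z)\|<\Delta/2\}&\le64/C_0^2,\\
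\mathbb P\{\|f(Z)\|>\sigma\}&\le\eta^2,&\mathbb P\{\|Z-a\|>2\sigma\}&\le1/m\le\eta.
\end{aligned} \tag{3.6}$$

Let $U$ be uniform on the ball of radius $\delta$ about $0$ in $\mathbb R^3$, independently of $\xi$. For $j=1,2,3$, obtain $Z^j$ from $Z$ by replacing $Z_I$ with $r(\zeta^j+U)$. The law of each $Z^j$ is at most $\Lambda$ times the law of $Z$, where $\Lambda$ depends only on $\delta$. Fix $\eta$ small and $C_0$ large so that $3\Lambda$ times the sum of the four bounds in (3.6) is less than one. Then some realization $z^1,z^2,z^3$ avoids all four events for all three values of $j$. These points agree outside $I$.

The first inequality in (3.2) holds by construction, and the second follows from $\chi(z^j)\le\delta^2/16$. The vector $z^j_I$ has sign matrix $D_j$ and entries of modulus at least $2r$. Hence $\sum_{i\in I}2\gamma_i(z^j)\le\delta^2/16$, and (3.5) gives the third inequality. Finally,
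$$r+\|d_I(z^1)\|\le\Delta/C_0+\delta\Delta/4\le\delta\|d(z^1)\|$$
and
$$\|z^1\|+\|R(z^1)\|+200r\le(\tfrac1{20}+2\sigma)+(\tfrac1{20}+3\sigma)+\sigma<\tfrac14.$$
So (3.3) holds and the pair cycles, which is a contradiction. □

## 4. The Number of Systems in an Explicit Scheme

Lemma 2 says that, at one scale, a fixed relative change in the error takes on the order of $\sqrt m$ systems. We must still show that different scales cannot all be handled at once. For this we pass from one scale to the next, losing only a constant factor in the error.

Fix disjoint sets $V_1,V_2\subseteq\{1,\dots,N\}$ of size $m=\lfloor N/2\rfloor$. Let $T(\tau)$ be the set of vectors of norm at most $\tau$ that are supported in $V_1$ or in $V_2$. Define
$$\operatorname{err}(R,\tau)=\max_{y\in T(\tau)}\big\|R(y)-|y|\big\|.$$
The next proof is a quantitative form of the classical argument that the fixed point set of a nonexpansive map on a Hilbert space is convex.

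**LEMMA 3.** *Let $R$ be nonexpansive, $\operatorname{err}(R,\tau)\le\beta$ and $0<\lambda\le\tau$. Let $a$ be supported in one of $V_1,V_2$ and $v$ in the other, with $\|a\|\le\tau-\lambda$. Then*
$$\|f(a+v)\|^2\le\beta^2+8\beta\|v\|+4\|v\|^4/\lambda^2. \tag{4.1}$$

*Proof.* The map $f$ is 2-Lipschitz, so $\|f(a+v)\|\le\beta+2\|v\|$. This proves (4.1) when $\|v\|>\lambda$.

Suppose that $\|v\|\le\lambda$. We may assume that $a,v\ne0$, since otherwise $a+v\in T(\tau)$. Put
$$z=a+v,\qquad\theta=\frac{\|v\|}{\|a\|+\|v\|},\qquad y^1=\frac a{1-\theta},\qquad y^2=\frac v\theta.$$
Both $y^i$ have norm $\|a\|+\|v\|$, so they lie in $T(\tau)$. The points $y^1,y^2,z$ lie in one closed orthant. Therefore
$$|z|=(1-\theta)|y^1|+\theta|y^2|,\qquad\big\||z|-|y^i|\big\|=\|z-y^i\|.$$
Nonexpansiveness gives
$$\big\|f(z)+|z|-|y^i|\big\|\le\|z-y^i\|+\beta,\qquad i=1,2.$$
Square these inequalities and average them with weights $1-\theta$ and $\theta$. The terms linear in $f(z)$ cancel, leaving
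$$\|f(z)\|^2\le\beta^2+4\beta\,\theta(1-\theta)\|y^1-y^2\|\le\beta^2+8\beta\|v\|.\qquad\square$$

For an explicit scheme write $R_k=2P_k-\mathrm{Id}$, and put
$$A=100/\eta^2,\qquad\ell=\big\lfloor\eta\sqrt m/(2C_0)\big\rfloor.$$

**LEMMA 4.** *Suppose that $m\ge m_0$ and that no consecutive pair of the scheme cycles. Let $0<A^2\beta\le\tau\le1/20$ and $\operatorname{err}(R_k,\tau)\le\beta$. Then*
$$\operatorname{err}(R_j,\tau-A^2\beta)\le3A\beta\qquad\text{for }\max\{0,k-\ell\}\le j\le k.$$

*Proof.* Put $\sigma=A\beta$ and $\lambda=A^2\beta$, so that $\sigma\le1/100$. Fix $a\in T(\tau-\lambda)$, and choose $V\in\{V_1,V_2\}$ with $a_V=0$. Define $Z$ and $[\cdot]$ as in Lemma 2, and write $f^j(z)=R_j(z)-|z|$.

We have $\mathbb E\|Z-a\|\le\sigma$ and $\mathbb E\|Z-a\|^4\le3\sigma^4$. Lemma 3 therefore gives
$$[f^k]^2\le\beta^2+8\beta\sigma+12\sigma^4/\lambda^2\le21\sigma^2/A\le(\eta\sigma/2)^2.$$
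Whenever $j\ge1$ and $[f^j]\le\eta\sigma$, Lemma 2 gives $[f^{j-1}]\le[f^j]+C_0\sigma/\sqrt m$. By downward induction,
$$[f^j]\le\eta\sigma/2+(k-j)C_0\sigma/\sqrt m\le\eta\sigma$$
throughout the stated range. Since $f^j$ is 2-Lipschitz, $\|f^j(a)\|\le[f^j]+2\sigma\le3A\beta$. □

**THEOREM 1.** *There are absolute constants $c_0,\varepsilon_0>0$ and $N_0$ with the following property. Let Assumption A hold with $N\ge N_0$, and let $0<\varepsilon\le\varepsilon_0$. If an $\varepsilon$-accurate explicit continuation scheme has*
$$K<c_0\sqrt N\log(1/\varepsilon),$$
*then one of its pairs $(P_{k-1},P_k)$ cycles. In particular, Step 1 fails for some $F\in\mathcal F$ whose matrix differs from the identity by a matrix of rank at most three.*

*Proof.* Suppose that no pair cycles. Take $N_0$ so large that $m\ge m_0$ and $\ell\ge1$. Then $\ell$ is at least an absolute constant times $\sqrt N$.

For $y\in T(1/20)$, the map $F(x)=x-y$ belongs to $\mathcal F$. For this map, $x^K=P_K(y)$ and $x^*=\Pi(y)=(y+|y|)/2$. Hence
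$$\operatorname{err}(R_K,1/20)\le2\varepsilon. \tag{4.2}$$
On the other hand, $R_0$ is affine, so $f^0(y)+f^0(-y)-2f^0(0)=-2|y|$. Taking $\|y\|=1/40$ gives
$$\operatorname{err}(R_0,1/40)\ge1/80. \tag{4.3}$$

Put $p=\lceil K/\ell\rceil$, and define
$$\beta_i=2\varepsilon(3A)^i,\qquad\tau_0=1/20,\qquad\tau_{i+1}=\tau_i-A^2\beta_i.$$
Suppose that $A^2\beta_p\le1/40$. Since $\sum_{i<p}\beta_i\le\beta_p$, we have $\tau_i\ge1/40\ge A^2\beta_i$ for all $i\le p$. Starting from (4.2), $p$ applications of Lemma 4 give
$$\operatorname{err}(R_0,1/40)\le\beta_p<1/80,$$
contrary to (4.3).

Therefore $(3A)^p>1/(80A^2\varepsilon)\ge(3A)^{-3}/\varepsilon$. For $\varepsilon\le\varepsilon_0=(3A)^{-8}$ it follows that
$$K\ge\ell(p-1)\ge\frac{\ell\,\log(1/\varepsilon)}{2\log(3A)}.$$
This proves the theorem. □

We now show that the order is attained. For $t\ge0$, let $p_t(y)=(y+\sqrt{y^2+t^2})/2$; this is the CHK smoothing with $t=2\sqrt\mu$. Define
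$$P^t_i(z)=p_t(z_i)-p_t(z_i-u_i)\quad(i\le N),\qquad P^t_i(z)=z_i\quad(i>N),$$
omitting the second term when $u_i=+\infty$. Then $P^0=\Pi$. Differentiation shows that $R^t=2P^t-\mathrm{Id}$ is nonexpansive, that its Jacobian is $(1/t)$-Lipschitz for $t>0$, and that
$$\|R^t(z)-R^{t'}(z)\|\le\sqrt N\,|t-t'|. \tag{4.4}$$

Under (2.1), formula (2.3) gives $\|S\|^2\le1-1/112$. Hence $(1-\|S\|)^{-1}\le\Gamma:=224$. Let $(\bar z,\bar w)$ and $(\tilde z,\tilde w)$ be the zeros belonging to nonexpansive maps $R$ and $\tilde R$. The contraction property gives
$$\|\bar w-\tilde w\|\le\Gamma\,\|R(\tilde z)-\tilde R(\tilde z)\|. \tag{4.5}$$
If $R'$ is $(1/t)$-Lipschitz, Taylor's formula gives $\|w^+-\bar w\|\le\Gamma\|w-\bar w\|^2/(2t)$ for the step (2.4). Thus
$$\|w-\bar w\|\le t/\Gamma\quad\Longrightarrow\quad\|w^+-\bar w\|\le\tfrac12\|w-\bar w\|. \tag{4.6}$$

**THEOREM 2.** *Let Assumption A hold with $N\ge1$, and let $0<\varepsilon\le1/2$. There is an $\varepsilon$-accurate explicit scheme with $K=O(\sqrt N\log(1/\varepsilon))$ in which every Newton iteration converges for every $F\in\mathcal F$. Accuracy $\varepsilon$ is also obtained if only one Newton step is taken for each system.*

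*Proof.* Put $\bar t=1/\sqrt N$. First use the regular maps $\lambda P^{\bar t}$, raising $\lambda$ from 0 to 1 in $\lceil32\Gamma^3\sqrt N\rceil$ equal steps. The corresponding maps $R$ have $(1/\bar t)$-Lipschitz Jacobians and satisfy $\|R(0)\|\le1$. Since $\|c\|\le2$, their zeros satisfy $\|w\|\le3\Gamma$ and $\|z\|\le3\Gamma+2$. At these zeros $\|2P^{\bar t}(z)\|\le8\Gamma$. By (4.5), consecutive zeros are within $\bar t/(4\Gamma)$ in the variable $w$.

Next use the maps $P^t$, dividing $t$ by $1+1/(4\Gamma^2\sqrt N)$ at each step, until $\Gamma\sqrt N\,t\le\varepsilon/2$. The total number of maps is $O(\sqrt N\log(1/\varepsilon))$.

Let $t_k$ be the value of $t$ in the $k$th system. By (4.4) and (4.5), in both phases the zeros of systems $k-1$ and $k$ are within $t_k/(4\Gamma)$. So (4.6) gives convergence of each Newton iteration. Moreover, since $\|(\mathrm{Id}+M)^{-1}\|\le1$,
$$\|x^K-x^*\|\le\Gamma\sqrt N\,t_K\le\varepsilon/2.$$

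For the last assertion, note that $t_{k-1}\le\frac32t_k$. A point within $t_{k-1}/(2\Gamma)$ of the zero of system $k-1$ is thus within $t_k/\Gamma$ of the next zero. One step brings it within $t_k/(2\Gamma)$ of that zero. By induction, the final error is at most $\varepsilon/2+t_K/(2\Gamma)\le\varepsilon$. □

## 5. The Implicit Continuation Algorithm

In this section $X=\mathbb R^n_+$ and $\Phi_i(x,\mu)=\phi(x_i,F_i(x),\mu)$, as in [12]. Let $x(\mu)$ be the zero of $\Phi(\cdot,\mu)$. Given a decreasing positive sequence $\mu_k\to0$, consider the *implicit iteration*
$$\Phi(x^k,\mu_k)+\partial_x\Phi(x^k,\mu_k)(x^{k+1}-x^k)+\partial_\mu\Phi(x^k,\mu_k)(\mu_{k+1}-\mu_k)=0,\qquad x^0=x(\mu_0). \tag{5.1}$$
If $\mu_{k+1}=\mu_k-h(\mu_k)/h'(\mu_k)$ with $h(\mu)=e^\mu-1$, this is the ICA with exact Jacobians, started on the central path. By the *corrector from $\tilde\mu$ to $\mu$* we mean Newton's method with full steps for $\Phi(\cdot,\mu)$, started at $x(\tilde\mu)$, as in the ECA.

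For affine $F$, both iterations take the form $z^k=Sw^k+c$ with
$$w^0_i=\sqrt{(z_i^0)^2+b_0^2},\qquad w_i^{k+1}=\frac{z_i^kz_i^{k+1}+t_kb_{k+1}}{\sqrt{(z_i^k)^2+t_k^2}}. \tag{5.2}$$
For (5.1), the parameters are
$$t_k=2\sqrt{\mu_k},\qquad b_0=t_0,\qquad b_{k+1}=\frac{t_k^2+t_{k+1}^2}{2t_k}.$$
For the corrector from $\tilde\mu$ to $\mu<\tilde\mu$, they are $b_0=2\sqrt{\tilde\mu}$ and $t_k=b_{k+1}=2\sqrt\mu$ for all $k\ge0$. In either case,
$$b_k\ge t_k\ge b_{k+1}>0. \tag{5.3}$$

**THEOREM 3.** *There are absolute constants $c_1,C_1>0$ such that the following statements hold for $X=\mathbb R^n_+$ and every decreasing positive sequence $\mu_k\to0$.*

(i) *Suppose that $\mu_{j+1}\ge(1-c_1/\sqrt n)\mu_j$ for all $j$. Then, for every affine $F$ satisfying (2.1), each corrector from $\mu_j$ to $\mu_{j+1}$ converges, and (5.1) converges to $x^*$.*

(ii) *Suppose that $\mu_{j+1}\le(1-C_1/\sqrt n)\mu_j$ for some $j$. Then there is $F(x)=Mx+q$, with $M$ symmetric and satisfying (2.1), for which the iterates (5.1) do not converge and do not accumulate at $x^*$. There is also such an $F$ for which the corrector from $\mu_j$ to $\mu_{j+1}$ does not converge.*

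*No bound on $q$ is imposed in either part.*

*Proof.* (i) Take $c_1=1/(8\Gamma^2)$ and $t_k=2\sqrt{\mu_k}$. Then $\Gamma\sqrt n\,(t_k-t_{k+1})\le t_k/(8\Gamma)$. The correctors converge by (4.4)–(4.6).

By (5.2), a step of (5.1) differs from a Newton step for $\Phi(\cdot,\mu_k)$ by at most
$$\Gamma\sqrt n\,(t_k-b_{k+1})\le\Gamma\sqrt n\,(t_k-t_{k+1})\le t_k/(8\Gamma)$$
in the variable $w$. Suppose that $w^k$ is within $t_k/\Gamma$ of the zero for $\mu_k$. Then $w^{k+1}$ is within
$$\frac{t_k}{2\Gamma}+\frac{t_k}{8\Gamma}+\frac{t_k}{8\Gamma}\le\frac{t_{k+1}}\Gamma$$
of the zero for $\mu_{k+1}$. The claim follows by induction, since $x(\mu_k)\to x^*$ by (4.4) and (4.5).

(ii) We treat both iterations through (5.2). In each case the hypothesis gives an index $k$ with
$$b_k-b_{k+1}\ge C_1t_k/(2\sqrt n). \tag{5.4}$$
For (5.1), take $k=j$ and use $t_k-b_{k+1}=t_k(1-\mu_{k+1}/\mu_k)/2$. For the corrector, take $k=0$.

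The differences $b_i-b_{i+1}$ tend to zero, so their maximum over $i\ge k$ is attained at some index $\nu$. By (5.3), inequality (5.4) also holds at $\nu$. The hypothesis forces $n>C_1^2$, so for large $C_1$ we have $m:=\lfloor n/2\rfloor-4\ge n/4$. Put
$$t=t_\nu,\qquad\bar b=\frac{b_\nu+b_{\nu+1}}2,\qquad\Theta=\frac{\sqrt m\,(b_\nu-b_{\nu+1})}{80},\qquad r=\frac\Theta{1900}.$$
Then $t/r=O(1/C_1)$, and we may assume that $t\le r$.

We first construct a nonsymmetric example in dimension $m+4$. Let $I=\{1,2,3\}$ and $V=\{5,\dots,m+4\}$. Define the relation $z=Sw+c$ by
$$z_V=0,\qquad z_4=\frac{\sqrt m}{40}\Big(\bar b-\frac1m\sum_{i\in V}w_i\Big),\qquad z_I=\tfrac23\Sigma w_I+35r\mathbf 1+\frac{w_4-z_4}{40}\,e_1. \tag{5.5}$$
Substituting for $z_4$ in the last equation shows that
$$\|S\|\le\tfrac23+\tfrac1{40}+\tfrac1{40}+\tfrac1{1600}<\tfrac34.$$

By (5.2), $w^k_i=b_k$ for $i\in V$. Hence $z_4^k$ is nondecreasing in $k$, with $z_4^\nu=-\Theta$ and $z_4^{\nu+1}=\Theta$. For $k>\nu$, the choice of $\nu$ gives $z_4^{k+1}\le z_4^k+2\Theta\le3z_4^k$.

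Write (5.2) as $w_i^{k+1}=H_i^kz_i^{k+1}+g_i^k$, where $H_i^k=z_i^k/\sqrt{(z_i^k)^2+t_k^2}$. Then
$$0<g_i^k\le t_k,\qquad|H_i^k-\operatorname{sgn}z_i^k|\le t_k/|z_i^k|\quad(z_i^k\neq0). \tag{5.6}$$
Consequently $v_k=w_4^k-z_4^k$ satisfies
$$v_k>0\quad(k\le\nu),\qquad v_{\nu+1}=-2\Theta+O(t),\qquad v_k=O(t)\quad(k\ge\nu+2). \tag{5.7}$$
With $H^k=\operatorname{diag}(H_i^k,\ i\in I)$, the last equation of (5.5) gives
$$z_I^{k+1}=\big(\mathrm{Id}-\tfrac23\Sigma H^k\big)^{-1}\Big(35r\mathbf 1+\tfrac23\Sigma g_I^k+\frac{v_{k+1}}{40}\,e_1\Big). \tag{5.8}$$
The inverse has norm at most 3. If $H^k\ge0$, its Neumann series shows that it is entrywise at least $\mathrm{Id}$.

Since $w^0\ge|z^0|$, (5.5) gives $z_I^0\ge35r\mathbf 1$. By (5.7) and (5.8), $z_I^k\ge35r\mathbf 1$ for all $k\le\nu$. Thus $H^\nu=\mathrm{Id}+O(t/r)$, and
$$z_I^{\nu+1}=r\big(\mathrm{Id}-\tfrac23\Sigma\big)^{-1}(35\cdot\mathbf 1-95e_1)+O(t)=r(-30,15,45)^T+O(t).$$
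Now suppose that $k>\nu$ and that $z_I^k$ has sign matrix $D_i$ and entries of modulus at least $r$. Then (3.1) and (5.6)–(5.8) give
$$z_I^{k+1}=r\zeta^{i+1}+O(t),$$
with a constant independent of $k$. Choose $C_1$ so large that these error terms have norm at most $r$. By induction, from $k=\nu+2$ on, $z_I^k$ visits the disjoint balls of radius $r$ about $r\zeta^2,r\zeta^3,r\zeta^1$ in turn. So the iterates do not converge.

At the solution of (1.1) we have $w=|z|$, and (5.5) gives $z_I\ge35r\mathbf 1$. Each of the three balls consists of vectors with a negative entry. Hence the solution is not an accumulation point.

It remains to make the example symmetric. Put
$$\hat S=\frac12\begin{pmatrix}S+S^T&S-S^T\\S^T-S&-S-S^T\end{pmatrix},\qquad\hat c=\begin{pmatrix}c\\-c\end{pmatrix}.$$
The matrix $\hat S$ is symmetric. It maps $(w,w)$ to $(Sw,-Sw)$ and $(w,-w)$ to $(S^Tw,S^Tw)$, so $\|\hat S\|=\|S\|$. The relations (5.2) and $w=|z|$ are unchanged when all the $z$-variables change sign. Hence the iterates of the doubled problem are $\big((z^k,-z^k),(w^k,w^k)\big)$, and its solution is doubled in the same way. Its matrix $M$ is symmetric and satisfies (2.1). If $n$ is odd, add one uncoupled coordinate. □

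Section 7 of [12] allows $e^\mu-1$ to be replaced by any $C^1$ function $h$ with $h'>0$ and $h(0)=0$ whose Newton steps preserve positivity. Call such a function *admissible*.

**COROLLARY 1.** *Let $X=\mathbb R^n_+$ with $n\ge4C_1^2$. For every admissible $h$ and every $\mu_0>0$, there is a strictly convex quadratic program of condition number at most 49 on which the ICA with exact Jacobians, started at $(x(\mu_0),\mu_0)$, does not converge.*

*Proof.* The sequence $\mu_k$ is positive and decreasing, and its limit is a zero of $h$. Hence $\mu_k\to0$ and
$$\frac{\mu_{k+1}}{\mu_k}=1-\frac{h(\mu_k)}{\mu_kh'(\mu_k)}\to0.$$
Since $1-C_1/\sqrt n\ge1/2$, Theorem 3(ii) applies. □

Thus the local convergence theorem for the ICA [12, Theorem 12] cannot be extended to the global convergence announced in the abstract of [12]. Theorem 3(ii) also applies, for $n\ge4C_1^2$, to the sequence $\mu_k=8^{-k}$ used in the ECA experiments of [12]. Our constants are large, so this does not conflict with those low-dimensional experiments.

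## 6. Concluding Remarks

For large $N$ and small $\varepsilon$, Theorems 1 and 2 show that the shortest $\varepsilon$-accurate explicit scheme that succeeds on $\mathcal F$ has $\Theta(\sqrt N\log(1/\varepsilon))$ systems. Within this model, no regular smoothing improves on the CHK function by more than a constant factor.

The proof of Theorem 1 uses the box only in (4.2), through the identity $\Pi(y)=(y+|y|)/2$ on a coordinate subspace. Using the diagonal matrices as this subspace gives the same lower bound for the cone of positive semidefinite $N\times N$ matrices with the Frobenius norm.

The lower bound concerns a class of algorithms. The problems in $\mathcal F$ are themselves easy, since the projection method solves them in $O(\log(1/\varepsilon))$ steps. Theorem 1 does not cover line searches, predictor steps, or smoothings chosen using $F$. Nor does it cover systems with auxiliary variables, such as the one used in [12] for coordinates with two finite bounds.

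We leave two questions open. Does Theorem 1 hold for arbitrary regular smoothings when $M$ is required to be symmetric? Does a comparable bound hold for arbitrary regular smoothings when just one Newton step is taken on each system and only the final accuracy is prescribed?
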